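\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pen}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tN}{\widetilde N}

\title{Minimax Joint Estimation of High-Dimensional Hawkes Networks from Many Short Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
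\maketitle

\begin{abstract}
Point process recordings often consist of many short experiments whose networks overlap but whose background rates differ. Wang and Shojaie (2021) proved that such networks can be estimated jointly at rate $T^{-2/5}$ in the total duration $T$, provided the experiments are few and long and the intensities are bounded. We determine the minimax risk of this problem for linear Hawkes processes, up to constants, in terms of the dimension $p$, the in-degree $d$, the number $r$ of experiment-specific coefficients, and the number and length of the experiments. For sparse networks and $M$ sufficiently long experiments the mean squared error is of order $\{d\log p+r\log(p+pM/r)\}/T$. Below a logarithmic experiment length, complete pooling is optimal. A polynomial-time estimator attains the minimax risk even for stationary experiments of bounded length, at no cost for the $M$ unknown background rates. In that regime penalized least squares is inconsistent for every choice of fusion weights. For bounded nonlinear links and signed edges we obtain the rate $(d+r)\log(pT)/T$ whenever $M^2\log^3(pT)\le T$. No restricted eigenvalue condition is assumed.
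\end{abstract}

\section{Introduction}\label{sec:intro}

The spike times of a population of neurons are commonly recorded in a series of brief experiments, one for each stimulus. The Hawkes process \citep{Hawkes71} describes each experiment by a vector of background rates and a directed network. A stimulus may change all the background rates while changing only a few edges. No single experiment may be long enough to reveal its network, so it is important to know how much can be learned by combining them.

For a single network, penalized estimators were analyzed by \citet{Hansen15}, \citet{Chen17}, \citet{Bacry20} and \citet{Cai24}. More recently, \citet{Link26} showed that an observation time of order $\log p$ is necessary and sufficient to recover a weakly coupled network of bounded degree on $p$ nodes. \citet{Mossel26} study edge detection for non-stationary processes, and \citet{Baars26} allow unbounded intensities in a graphon model. \citet{Denis24} use many short trajectories, which have identical parameters within each class.

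Joint estimation of $M$ different networks was studied by \citet{WS21}, who combine a lasso penalty with a weighted fusion penalty. Their main theorem gives an error of order $T^{-2/5}$, where $T$ is the total duration. It assumes bounded intensities and restricted strong convexity. It also needs $M=o(T^{1/5})$ and experiments much longer than $\log^5p$. Sharp rates for fusion penalties are known in Gaussian multitask regression. There \citet{Li26} obtain matching bounds in terms of the number $s$ of active predictors and the number of exceptional coefficients, provided every task has at least of order $s\log(ep/s)+\log(pM)$ observations.

Short Hawkes experiments raise two further difficulties. First, the design of an individual experiment need not satisfy any restricted eigenvalue condition. Second, the covariates are functions of past responses, so fitting one background rate per experiment creates a bias that does not average out. This is a continuous-time form of the bias of \citet{Nickell81} in dynamic panels.

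In Section~\ref{sec:est} we replace least squares by an estimating equation from which the background rates cancel exactly. In Section~\ref{sec:theory} we show that the resulting estimator is minimax optimal for linear processes. For stationary experiments this holds at every length above a constant and for every $M$. We also show that no choice of weights gives penalized least squares this property. For bounded nonlinear links, we prove that a convex program attains the optimal rate, with $\log(pT)$ in place of $\log p$, on a range of $(p,M,T)$ containing that of \citet{WS21}.

Several ingredients come from earlier work. The penalty is that of \citet{WS21} with uniform weights. Our dissimilarity index, and the count of unequal pairs used to exploit it, appear in \citet{Li26}. Differencing with predetermined instruments is due to \citet{AH81} and \citet{AB91}, and clipped covariates are used for Hawkes networks by \citet{Link26}. The use of an $\ell_1$ constraint and the analysis of proximal iterations up to statistical precision follow \citet{Loh12} and \citet{Agarwal12}. Our concentration argument is a coupling argument in the spirit of \citet{Marton96} and \citet{Lehec13}, based on the variational formula of \citet{BDM11}.

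\section{Background: The Generalized Hawkes Process}\label{sec:model}

Let $N=(N_1,\dots,N_p)$ be a counting process. We call it a generalized Hawkes process if unit $i$ has intensity
\begin{equation}\label{eq:model}
\lambda_i(t)=g\big(\mu_i+x(t)^\top\beta_i\big),\qquad
x_j(t)=\int_{(t_0,t)}\kappa(t-s)\,dN_j(s).
\end{equation}
The link $g$ and the kernel $\kappa$ are known, and $\kappa=0$ on $(-\infty,0)$. The background parameters $\mu_i$ and the connectivity matrix $B=(\beta_{ij})$, with rows $\beta_i^\top$, are unknown. We consider both an \emph{empty start}, $t_0=0$, and the \emph{stationary} process, $t_0=-\infty$ \citep{BM96}.

We write $|B|$ for the matrix of absolute values, $\|\cdot\|_\op$ for the spectral norm and $\kappa^{*n}$ for the $n$-fold convolution. The compensated process is $d\tN_i=dN_i-\lambda_i\,dt$.

\section{Joint Estimation of Multi-Experiment Networks}\label{sec:est}

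\subsection{Loss and Penalty}

We observe $M$ independent processes of the form \eqref{eq:model} on $[0,\tau]$, with parameters $(\mu^{(m)},B^{(m)})$, and put $T=M\tau$. Experiments of unequal length can be cut to the shortest one, which affects only constants when the lengths are comparable. The target for unit $i$ is $\beta_i=(\beta_i^{(1)},\dots,\beta_i^{(M)})$. For $b=(b_1,\dots,b_M)\in(\R^p)^M$ let
\[
\|b\|^2=\frac1M\sum_{m}\|b_m\|_2^2,\qquad
\pen(b)=\frac{\rho_1}{M}\sum_m\|b_m\|_1+\frac{\rho_2}{M^2}\sum_{m,m'}\|b_m-b_{m'}\|_1 .
\]

For a nonlinear link with primitive $\Phi$, we minimize the convex function
\begin{equation}\label{eq:convex}
\frac1T\sum_m\int_0^\tau\Big\{\Phi\big(a_m+b_m^\top x^{(m)}(t)\big)\,dt-\big(a_m+b_m^\top x^{(m)}(t)\big)\,dN_i^{(m)}(t)\Big\}+\pen(b)
\end{equation}
subject to $\|b_m\|_1\le1$ and $|a_m|\le\mu_++1$, where $\mu_+$ bounds the background parameters. The loss in \eqref{eq:convex} reduces to least squares for the identity link and to the negative log-likelihood for the exponential link.

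\subsection{Eliminating the Background Rates}

For the identity link we can avoid fitting intercepts. Let $J=(\tau/3,2\tau/3]$, and fix a lag $h\le\tau/3$ and a level $K\ge1$. In each experiment put $z_j(t)=x_j(t)\wedge K$ and
\[
H(t)=z(t)\mathbf 1_J(t)-z(t-h)\mathbf 1_J(t-h).
\]
This process is bounded and predictable, and its integral over $[0,\tau]$ is zero on every path. Define
\[
\hat y_m=\frac3\tau\int_0^\tau H^{(m)}\,dN_i^{(m)},\qquad
\hat Q_m=\frac3\tau\int_0^\tau H^{(m)}(t)\,x^{(m)}(t)^\top dt .
\]
Whatever the background rates,
\begin{equation}\label{eq:moment}
\hat y_m-\hat Q_m\beta_i^{(m)}=\frac3\tau\int_0^\tau H^{(m)}\,d\tN_i^{(m)},
\end{equation}
which has mean zero.

\subsection{Computation}

The matrices $\hat Q_m$ need not be symmetric or positive, so we define the estimator by an iteration. Given a tuning parameter $L$, let $\mathcal K=\{b:\max_m\|b_m\|_1\le1\}$ if $L\le\tau$. If $L>\tau$, add the constraint $b_1=\dots=b_M$ to $\mathcal K$. Write $\hat Qb=(\hat Q_mb_m)_m$. Starting from $b^0=0$, set
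\begin{equation}\label{eq:iter}
b^{n+1}=\argmin_{b\in\mathcal K}\Big\{\tfrac12\big\|b-b^n-\alpha(\hat y-\hat Qb^n)\big\|^2+\alpha\pen(b)\Big\}.
\end{equation}
Each step is a convex quadratic program of size polynomial in $p$ and $M$, and $O(\log T)$ steps will suffice.

\section{Optimal Rates of Network Estimation}\label{sec:theory}

We first list the assumptions; all proofs are in Appendix~\ref{sec:proofs}. We take $p\ge9$. Constants, including $c$ and $C$, depend only on $\kappa$, $g$ and the numbers $\gamma,\mu_-,\mu_+$ below.

\begin{assumption}\label{as:stable}
The kernel is nonnegative and bounded, with $\int\kappa=1$. For some $\gamma\in(0,1)$ and all $m$, $\||B^{(m)}|\|_\op\le\gamma$ and $\max_i\|\beta_i^{(m)}\|_1\le\gamma$.
\end{assumption}

These are the spectral and row-sum conditions of \citet{WS21}, for a link normalized to have Lipschitz constant one. Their bound on column sums is not needed. We put
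\[
\bar G=\sum_{n\ge0}\gamma^n\kappa^{*(n+1)},\qquad
\varepsilon_\tau=(1-\gamma)\int_{\tau/3}^\infty\bar G(t)\,dt\le1 .
\]

\begin{assumption}\label{as:sparse}
For integers $d\ge1$ and $0\le r\le Md$, and every $i$,
\[
\max_m\|\beta_i^{(m)}\|_0\le d,\qquad \min_{v\in\R^p}\sum_m\|\beta_i^{(m)}-v\|_0\le r .
\]
\end{assumption}

Thus changing at most $r$ coefficients makes the inputs of a unit identical in all experiments. The positions of these coefficients are unknown. One may always take $r$ no larger than the dissimilarity index $r^*$ of \citet{WS21}.

\begin{assumption}[linear model]\label{as:lin}
We have $g(u)=u$, $\beta_{ij}^{(m)}\ge0$ and $0<\mu_-\le\mu_i^{(m)}\le\mu_+$. In addition, either
(a) the processes are stationary and $\kappa$ vanishes beyond $\tau/3$, or
(b) they have an empty start and $M\varepsilon_\tau^2\le\tau\log p$.
\end{assumption}

In this model the intensities are unbounded as soon as there is an edge. In case (a), the support condition makes $x(t)$ observable for $t\ge\tau/3$, and $M$ is arbitrary. The condition in case (b) controls the initial transient. It holds for every kernel if $M^2\le T\log p$. For $\kappa(t)=e^{-t}$ we have $\varepsilon_\tau=e^{-(1-\gamma)\tau/3}$, so $M$ may grow exponentially in $\tau$.

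\begin{assumption}[nonlinear model]\label{as:nonlin}
The processes have an empty start and $|\mu_i^{(m)}|\le\mu_+$. The link is twice continuously differentiable, with $0<g\le\lambda_+<\infty$, $0<g'\le1$ and $g''$ bounded.
\end{assumption}

Here the edges may have either sign. The logistic link is an example.

To state the results, let $L_r=\log\{p(1+M/(r+1))\}$ and
\begin{equation}\label{eq:psi}
\psi(L)=\min\bigg\{\frac{d\log p}{T},\sqrt{\frac{\log p}{T}},1\bigg\}
+\min\bigg\{\frac{rL}{T},\sqrt{\frac L\tau},\frac rM,1\bigg\}.
\end{equation}

\begin{theorem}\label{thm:lin}
There are constants $K,h,\alpha,A,\tau_0,C$ with the following property. Suppose Assumptions~\ref{as:stable}--\ref{as:lin} hold, $\tau\ge\tau_0$ and $L\ge L_r$. Take $\rho_1=A\sqrt{(\log p)/T}$ and $\rho_2=A\sqrt{L/\tau}$, and let $\hat\beta_i=b^n$ in \eqref{eq:iter} with $n\ge C\log T$. Then
\[
\E\|\hat\beta_i-\beta_i\|^2\le C\psi(L),\qquad 1\le i\le p .
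\]
\end{theorem}

The choice $L=\log\{p(1+M)\}$ requires no knowledge of $d$ or $r$, and is of the same order as $L_r$ when $M$ is polynomial in $p$.

\begin{theorem}\label{thm:nonlin}
There are constants $A,\tau_0,C$ with the following property. Suppose Assumptions~\ref{as:stable}, \ref{as:sparse} and \ref{as:nonlin} hold, $\tau\ge\tau_0$, $L\ge\log(pT)$ and $M^2L^3\le T$. Take $\rho_1=A\sqrt{L/T}$ and $\rho_2=A\sqrt{L/\tau}$. With probability at least $1-e^{-L}$, for all $i$, every constrained minimizer $(\hat a,\hat\beta_i)$ of \eqref{eq:convex} satisfies
\[
\|\hat\beta_i-\beta_i\|^2\le C\min\bigg\{\frac{dL}T,\sqrt{\frac LT}\bigg\}+C\min\bigg\{\frac{rL}T,\sqrt{\frac L\tau}\bigg\}.
\]
\end{theorem}

Theorem~1 of \citet{WS21} bounds the unnormalized Euclidean error by a multiple of $\eta^{-1}T^{-2/5}(3\sqrt d+2\phi\sqrt{r^*})$. Here $\eta$ is their curvature constant and $\phi$ depends on the weights. The direction that raises one active coefficient by one in every experiment belongs to their cone. It has squared length $M$ and a Hessian form of order one, so $\eta=O(1/M)$. In the loss $\|\cdot\|^2$, their bound is therefore of order at least $MdT^{-4/5}$ for all weights.

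With $L=\log(pT)$, our bounds are at most of order $(d+r)\log(pT)/T$. This gains a factor $T^{1/5}/\log(pT)$ in all cases, and a further factor $Md/(d+r)$ from similarity. Their conditions $\log p=o(\tau^{1/5})$ and $M=o(T^{1/5})$ imply $M^2\log^3(pT)=o(T)$, so both theorems cover their range of $(p,M,T)$.

The next result shows that the rate cannot be improved.

\begin{theorem}\label{thm:lower}
Let $d\le\sqrt p$. In both the linear and the nonlinear model,
\[
\inf_{\hat\beta_1}\ \sup\ \E\|\hat\beta_1-\beta_1\|^2\ge c\,\psi(L_r),
\]
where the supremum is over networks satisfying Assumptions~\ref{as:stable} and \ref{as:sparse}. This holds even if all background parameters are known.
\end{theorem}

For $d\le\sqrt p$ and $\tau\ge\tau_0$, the minimax risk in the linear model is thus of order $\psi(L_r)$, whether or not the background rates are known. When $\tau<L_r$, the second term of \eqref{eq:psi} is $\min(r/M,1)$ and complete pooling is optimal. Uniformly consistent estimation is possible if and only if
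\[
(\log p)/T\to0\qquad\text{and}\qquad\min\{r/M,\ (\log p)/\tau\}\to0 .
\]
In the nonlinear model the loss is at most $4$, so Theorem~\ref{thm:nonlin} with $L=\log(pT)$ also holds in expectation. It is optimal whenever $\log T=O(\log p)$.

When the experiments are long enough, the background parameters can be recovered afterwards. Let $\check\beta_i^{(m)}$ retain the $d$ entries of $\hat\beta_i^{(m)}$ of largest magnitude. Let $\hat\mu_i^{(m)}$ minimize $|N_i^{(m)}(J)-\int_Jg(a+x^{(m)}(t)^\top\check\beta_i^{(m)})\,dt|$ over $|a|\le\mu_+$.

\begin{corollary}\label{cor:mu}
In the setting of Theorem~\ref{thm:lin} or \ref{thm:nonlin}, if $\tau\ge\log p$, then
\[
\frac1M\sum_m\E\big(\hat\mu_i^{(m)}-\mu_i^{(m)}\big)^2\le\frac C\tau+Cd\,\E\|\hat\beta_i-\beta_i\|^2 .
\]
\end{corollary}

Finally, Theorem~\ref{thm:lin} cannot be obtained by a finer analysis of the least squares estimator of \citet{WS21}. That estimator minimizes the loss in \eqref{eq:convex} with $\Phi(u)=u^2/2$, without constraints, plus
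$\rho_1\sum_m\|b_m\|_1+\rho_2\sum_{m<m'}w_{m,m'}\|b_m-b_{m'}\|_1$.

\begin{proposition}\label{prop:ls}
In the linear model let $B^{(m)}=\gamma\,\Id$ for all $m$, and suppose $x^{(m)}$ is available on all of $[0,\tau]$. If $\tau\ge\tau_0$ and $M\ge C\tau$, then with probability at least $1/2$, for all nonnegative $\rho_1,\rho_2,w_{m,m'}$ simultaneously, every penalized least squares estimator satisfies $\|\hat\beta_1-\beta_1\|^2\ge c/(p\tau^2)$.
\end{proposition}

For stationary experiments with $p$ and $\tau$ fixed and $M\to\infty$, least squares is therefore inconsistent, while the risk in Theorem~\ref{thm:lin} is $O(1/T)$.

\section{Discussion}

For linear Hawkes processes, shared edges can be learned at the rate set by the total recording time, even when the recording is divided into stationary pieces of bounded length with unrelated background rates. The length of the pieces matters only for the experiment-specific edges, with a transition at $\tau\asymp L_r$.

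Our setting is narrower than that of \citet{WS21} in some respects. We use one nonnegative kernel and one increasing link for all units and experiments, and our rates are sharp only for comparable lengths. The tuning constants depend on the model bounds, and we have not optimized them. Uniform weights suffice for the class in Assumption~\ref{as:sparse}, but informative weights may help on smaller classes, such as experiments that form a few large groups. We also do not know whether the restriction on $M$ in Theorem~\ref{thm:nonlin} can be removed, since the cancellation in \eqref{eq:moment} relies on linearity.

\begin{thebibliography}{99}\small
\bibitem[Achab et al.(2018)]{Achab18} M. Achab, E. Bacry, S. Ga\"iffas, I. Mastromatteo and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem[Agarwal et al.(2012)]{Agarwal12} A. Agarwal, S. Negahban and M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.} 40, 2012.
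\bibitem[Anderson and Hsiao(1981)]{AH81} T. W. Anderson and C. Hsiao. Estimation of dynamic models with error components. \emph{J. Amer. Statist. Assoc.} 76, 1981.
\bibitem[Arellano and Bond(1991)]{AB91} M. Arellano and S. Bond. Some tests of specification for panel data. \emph{Rev. Econ. Stud.} 58, 1991.
\bibitem[Baars et al.(2026)]{Baars26} J. R. Baars, R. J. A. Laeven and M. R. H. Mandjes. Graphon Hawkes processes: sparse estimation and network recovery. arXiv:2610.16677, 2026.
\bibitem[Bacry et al.(2020)]{Bacry20} E. Bacry, M. Bompaire, S. Ga\"iffas and J.-F. Muzy. Sparse and low-rank multivariate Hawkes processes. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem[Bacry et al.(2013)]{Bacry13} E. Bacry, S. Delattre, M. Hoffmann and J.-F. Muzy. Some limit theorems for Hawkes processes and application to financial statistics. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem[Br\'emaud and Massouli\'e(1996)]{BM96} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.
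\bibitem[Budhiraja et al.(2011)]{BDM11} A. Budhiraja, P. Dupuis and V. Maroulas. Variational representations for continuous time processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem[Cai et al.(2024)]{Cai24} B. Cai, J. Zhang and Y. Guan. Latent network structure learning from high-dimensional multivariate point processes. \emph{J. Amer. Statist. Assoc.} 119, 2024.
\bibitem[Chen et al.(2017)]{Chen17} S. Chen, A. Shojaie, E. Shea-Brown and D. Witten. The multivariate Hawkes process in high dimensions: beyond mutual excitation. arXiv:1707.04928, 2017.
\bibitem[Denis et al.(2024)]{Denis24} C. Denis, C. Dion-Blanc, R. E. Lacoste and L. Sansonnet. ERM-Lasso classification algorithm for multivariate Hawkes processes paths. arXiv:2407.11455, 2024.
\bibitem[Hansen et al.(2015)]{Hansen15} N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. \emph{Bernoulli} 21, 2015.
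\bibitem[Hawkes(1971)]{Hawkes71} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem[Hawkes and Oakes(1974)]{HO74} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem[Jovanovi\'c et al.(2015)]{Jov15} S. Jovanovi\'c, J. Hertz and S. Rotter. Cumulants of Hawkes point processes. \emph{Phys. Rev. E} 91, 2015.
\bibitem[Last and Penrose(2011)]{LP11} G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150, 2011.
\bibitem[Lehec(2013)]{Lehec13} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem[Li and Li(2026)]{Li26} X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.
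\bibitem[Linkerh\"agner et al.(2026)]{Link26} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmani\'c. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.
\bibitem[Loh and Wainwright(2012)]{Loh12} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
\bibitem[Marton(1996)]{Marton96} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[Mossel and Sridhar(2026)]{Mossel26} E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
\bibitem[Nickell(1981)]{Nickell81} S. Nickell. Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1981.
\bibitem[van de Geer(1995)]{vdG95} S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1995.
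\bibitem[Wang and Shojaie(2021)]{WS21} X. Wang and A. Shojaie. Joint estimation and inference for multi-experiment networks of high-dimensional point processes. arXiv:2109.11634, 2021.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We fix the target unit $i$ and write $\beta_m=\beta_i^{(m)}$ and $\beta=(\beta_m)_m$. The index $m$ is dropped when only one experiment is involved. The inner product associated with $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$. Let
\[
G(t)=\sum_{n\ge0}|B|^n\kappa^{*(n+1)}(t),\qquad R=\int_0^\infty G=(\Id-|B|)^{-1}.
\]
The spectral norm and the row sums of $G(t)$ are at most $\bar G(t)$, which is bounded and integrable. Those of $R$ are at most $1/(1-\gamma)$. Choose $h_0$ with $\int_0^{h_0}\kappa=1/4$. Since $\int_0^{h_0}\kappa^{*n}\le4^{-n}$,
\begin{equation}\label{eq:short}
\Big\|\int_0^{h_0}(G-\kappa\,\Id)\Big\|_\op\le\sum_{n\ge2}4^{-n}=\frac1{12}.
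\end{equation}

We write $F\in\cB(\tau)$ if $\log\E e^{\theta(F-\E F)}\le C\theta^2\tau$ for $|\theta|\le c$. By H\"older's inequality, this property is preserved by deterministic linear combinations whose coefficients have bounded $\ell_1$ norm. A sum of $M$ independent members of $\cB(\tau)$ belongs to $\cB(T)$. Taking $\theta=c\sqrt{L/\tau}$ and using $s_+^2\le e^s$, we get for $1\le L\le\tau$ and $A'>0$ that
\begin{equation}\label{eq:tail}
\Prob\big(|F-\E F|>A'\sqrt{\tau L}\big)+\frac1\tau\E\big(|F-\E F|-A'\sqrt{\tau L}\big)_+^2\le Ce^{(C-cA')L}.
\end{equation}

We need four lemmas. The first is deterministic. For vectors $\xi_m\in\R^p$ and matrices $E_m\in\R^{p\times p}$, let $e_m$ be the largest absolute entry of $(\xi_m,E_m)$, and let $\bar e$ be the largest absolute entry of $M^{-1}\sum_m(\xi_m,E_m)$. Put
\begin{equation}\label{eq:W}
W^2=p\,(\bar e-\rho_1/12)_+^2+\frac pM\sum_m(e_m-\rho_2/12)_+^2 .
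\end{equation}

\begin{lemma}\label{lem:det}
Let all blocks of $u,v\in(\R^p)^M$ have $\ell_1$ norm at most $2$. Then
\begin{equation}\label{eq:noise}
\langle\xi-Ev,u\rangle\le\tfrac14\{\pen(u)+\pen(v)\}+3W(\|u\|+\|v\|).
\end{equation}
If $u$ and $v$ are constant in $m$, the sum in \eqref{eq:W} may be omitted. If $b^*$ satisfies the bounds of Assumption~\ref{as:sparse} with $(d,r')$, then for each $\epsilon>0$
\begin{equation}\label{eq:compat}
\pen(b^*)-\pen(b^*+u)\le-\pen(u)+\epsilon\|u\|^2+C_\epsilon\big\{\min(d\rho_1^2,\rho_1)+\min(r'\rho_2^2/M,\rho_2)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Bars denote averages over $m$, and $\tilde u_m=u_m-\bar u$. Let
$\mathcal N(u)=\bar e\|\bar u\|_1+M^{-1}\sum_me_m\|\tilde u_m\|_1$. Then $\langle\xi,u\rangle\le\mathcal N(u)$. The identity
\[
\langle Ev,u\rangle=\frac1M\sum_m\tilde u_m^\top E_mv_m+\bar u^\top\bar E\bar v+\frac1M\sum_m\bar u^\top E_m\tilde v_m
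\]
gives $|\langle Ev,u\rangle|\le2\mathcal N(u)+2\mathcal N(v)$. By convexity,
$\pen(u)\ge\rho_1\|\bar u\|_1+\rho_2M^{-1}\sum_m\|\tilde u_m\|_1$. Also $\|u\|^2=\|\bar u\|_2^2+\|\tilde u\|^2$. Hence Cauchy--Schwarz yields $\mathcal N(u)\le\pen(u)/12+W\|u\|$, which proves \eqref{eq:noise}. For constant $u$ and $v$, the terms containing $e_m$ vanish.

The penalty is a sum of absolute values of linear forms. Let $\pen_*$ keep those that are nonzero at $b^*$. The triangle inequality gives $\pen(b^*)-\pen(b^*+u)\le2\pen_*(u)-\pen(u)$. There are at most $dM$ sparsity terms and $2r'M$ fusion terms in $\pen_*$, and $\sum_{m,m'}\|u_m-u_{m'}\|_2^2\le2M^2\|u\|^2$. Cauchy--Schwarz and the $\ell_1$ bound give
\[
\pen_*(u)\le\rho_1\min\{\sqrt d\,\|u\|,2\}+\rho_2\min\{2\sqrt{r'/M}\,\|u\|,4\}.
\]
Now use $\min(as,b)\le\epsilon s^2+C_\epsilon\min(a^2,b)$ for $a,b,s\ge0$.
\end{proof}

For the second lemma, let $\Pi$ be a Poisson process with finite intensity $\nu=ds\otimes\nu_0$ on the product of a bounded time interval and a standard Borel space. The latter may be identified with a Borel subset of $[0,1]$. Take a Poisson process of pairs $(\omega,u)$, $u\ge0$, with intensity $\nu\otimes du$. For $\varphi\ge0$ predictable in its filtration, let $\Pi^\varphi$ consist of the points $\omega$ with $u\le\varphi(\omega)$, and realize $\Pi$ as $\Pi^1$. Theorem~2.1 of \citet{BDM11} states that for bounded measurable $F$,
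\begin{equation}\label{eq:BDM}
\log\E e^{F(\Pi)}=\sup_\varphi\E\Big[F(\Pi^\varphi)-\int\ell(\varphi)\,d\nu\Big],\qquad\ell(u)=u\log u-u+1.
\end{equation}
Only controls with $\E\int\ell(\varphi)\,d\nu<\infty$ matter, and for these $\Pi^\varphi$ has finite mean size. Let $\cD$ be the counting measure of the symmetric difference of $\Pi$ and $\Pi^\varphi$. By predictability, inserting a point at $\omega$ does not change $\varphi(\omega)$. The Mecke formula therefore gives, for measurable $f\ge0$,
\begin{equation}\label{eq:mecke}
\E\int f(\Pi\setminus\omega,\omega)\,\cD(d\omega)=\E\int f(\Pi,\omega)\,|\varphi(\omega)-1|\,\nu(d\omega).
\end{equation}

\begin{lemma}\label{lem:conc}
Suppose $F(\Pi)$ is integrable and $\Gamma\ge0$ satisfies
\[
\E|F(\Pi^\varphi)-F(\Pi)|\le\E\int\Gamma(\Pi,\omega)\,|\varphi(\omega)-1|\,\nu(d\omega)
\]
for all such controls. Then, for all real $\theta$,
\[
\log\E e^{\theta(F-\E F)}\le\int\E\big(e^{|\theta|\Gamma(\Pi,\omega)}-1-|\theta|\Gamma(\Pi,\omega)\big)\,\nu(d\omega).
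\]
\end{lemma}

\begin{proof}
Convex duality gives $s(u-1)\le\ell(u)+e^s-1-s$ for real $s$. Hence $s|u-1|\le\ell(u)+e^s-1-s$ for $s\ge0$. For bounded $F$, use this with $s=|\theta|\Gamma$ in \eqref{eq:BDM}. Truncation of $F$ preserves the hypothesis, so the general case follows from Fatou's lemma.
\end{proof}

The next two lemmas concern the linear model. By \citet{HO74}, the process is the superposition of a Poisson process $\Pi$ of clusters $\omega$. Roots of type $l$ arrive at rate $\mu_l$ after $t_0$. An event of type $l$ at time $s$ has children of type $q$ at rate $\beta_{ql}\kappa(\cdot-s)$. Let $\nu$ be the intensity of $\Pi$, and let $\E_l$ refer to a cluster with root of type $l$. Write $Z_j$ for the number of its events of type $j$, and $x_j^\omega(t)$ for its contribution to $x_j(t)$. Then $x_j^\omega(t)\le\|\kappa\|_\infty Z_j$. The integral of $x_j^\omega(t)$ over $t\in\R$, or over all translations of the cluster, equals $Z_j$.

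\begin{lemma}\label{lem:linconc}
In the linear model, for fixed $K\ge1$ and $h\le\tau/3$, the entries of $\tau\hat Q_m$ and of $\tau(\hat y_m-\hat Q_m\beta_m)$ belong to $\cB(\tau)$, with constants that may depend on $K$.
\end{lemma}

\begin{proof}
Fix $j,k$ and let $Z=Z_j+Z_k$. Choose $s_0>0$ with $2a:=s_0-\gamma(e^{s_0}-1)>0$. Let $u_l^n$ be $\log\E_le^{aZ}$ with only the first $n$ generations counted, so that $u^0=0$. The branching property gives
\[
u_l^{n+1}=a(\delta_{lj}+\delta_{lk})+\sum_q\beta_{ql}(e^{u_q^n}-1).
\]
The row-sum bound implies $\|u^{n+1}\|_1\le2a+\gamma(e^{\|u^n\|_1}-1)$. By induction $\|u^n\|_1\le s_0$ for all $n$. Thus $\sum_l\E_l(e^{aZ}-1)\le C$, and consequently
\begin{equation}\label{eq:cluster}
\sum_l\E_l\big[Ze^{aZ/2}\big]\le C .
\end{equation}
For deterministic $0\le f\le1$, put $Y_f=\int f(x_j^\omega+x_k^\omega)\,dt\le Z$. Integrating over the root time and using \eqref{eq:cluster} gives $\int Y_fe^{aZ/2}\,d\nu\le C\|f\|_1$. The exponential formula for Poisson processes then yields
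\begin{equation}\label{eq:linear}
\log\E\exp\Big(\theta\int fx_k\,dt\Big)\le\int(e^{\theta Y_f}-1)\,d\nu\le C\theta\|f\|_1,\qquad0\le\theta\le a/2.
\end{equation}
In the same way, $\E e^{cx_k(t)}\le C$ for all $t$.

Each entry of $\tau\hat Q/3$ is a difference of two functionals
$F=\int_Jz_j(t)x_k(t+h')\,dt$ with $h'\in\{0,h\}$. First keep only the clusters with roots in $[-n,\tau]$. Give them independent uniform labels in $[0,1]$, which serve as time in Lemma~\ref{lem:conc}. Let $x^\cap$ be the contribution of the clusters common to $\Pi$ and $\Pi^\varphi$. Suppressing the time arguments,
\[
|z_j^\varphi x_k^\varphi-z_jx_k|\le K\int x_k^\omega\,\cD(d\omega)+x_k^\cap\int(x_j^\omega\wedge K)\,\cD(d\omega).
\]
For every $\omega$ in the symmetric difference, $x_k^\cap$ is at most the value of $x_k$ computed from $\Pi\setminus\omega$. By \eqref{eq:mecke}, Lemma~\ref{lem:conc} applies with
\[
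\Gamma(\Pi,\omega)=K\int_Jx_k^\omega(t+h')\,dt+\int_J(x_j^\omega(t)\wedge K)\,x_k(t+h')\,dt .
\]
Let $Y=Y_f$ for $f=\mathbf 1_{[0,\tau]}$. For fixed $\omega$, apply \eqref{eq:linear} to the shifted weight $\mathbf 1_J(x_j^\omega\wedge K)/K$. This gives $\E e^{\theta_0\Gamma}\le e^{aY/2}$ for a small constant $\theta_0$. For $0\le\theta\le\theta_0$, comparison of power series shows that
\[
\int\E(e^{\theta\Gamma}-1-\theta\Gamma)\,d\nu\le\frac{\theta^2}{\theta_0^2}\int(e^{aY/2}-1)\,d\nu\le C\theta^2\int Ye^{aZ/2}\,d\nu\le C\theta^2\tau .
\]
The bound is uniform in $n$. Monotone convergence and Fatou's lemma give $F\in\cB(\tau)$.

For the martingale in \eqref{eq:moment}, note that $|H_j|\le K$. The exponential supermartingale and Cauchy--Schwarz give, for small $|\theta|$,
\[
\E e^{\theta\int H_jd\tN_i}\le\Big(\E\exp\int_0^\tau(e^{2\theta H_j}-1-2\theta H_j)\lambda_i\,dt\Big)^{1/2}
\le\Big(\E e^{C\theta^2\int_0^\tau\lambda_i\,dt}\Big)^{1/2}\le e^{C\theta^2\tau}.
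\]
The last step uses $\sum_k\beta_{ik}\le1$, Jensen's inequality and \eqref{eq:linear}.
\end{proof}

\begin{lemma}\label{lem:curv}
In the linear model let $Q=\frac3\tau\int_J\Cov\big(z(t),x(t)-x(t+h)\big)\,dt$. There are positive constants $K,h,c_0,C_0$ such that, for $\tau\ge3\max(h,h_0)$,
\[
v^\top Qv\ge c_0\|v\|_2^2\quad(v\in\R^p),\qquad\|Q\|_\op\le C_0,
\]
and all entries of $\E\hat Q-Q$ are at most $C\sqrt{(\log p)/T}$ in absolute value.
\end{lemma}

\begin{proof}
Solving the renewal equation for $x$, as in \citet{Bacry13}, gives
\begin{equation}\label{eq:rep}
x(t)=\int_{(t_0,t)}G(t-s)\{\mu\,ds+d\tN(s)\}.
\end{equation}
In particular $\E x_j\le C$ and $\mu_-\le\E\lambda_j\le C$. The martingale isometry gives $\|\Var x(t)\|_\op\le C$ and $\|\Cov(x(t),x(t+h))\|_\op\le C\int_h^\infty\bar G$. For $t\ge h_0$, the isometry, Cauchy--Schwarz and \eqref{eq:short} give
\[
\Var(v^\top x(t))\ge\mu_-\int_0^{h_0}\|G(s)^\top v\|_2^2\,ds\ge\frac{\mu_-}{36h_0}\|v\|_2^2 .
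\]

We next bound the effect of clipping. For $u,y\ge0$ we have
$0\le(u+y-K)_+-(u-K)_+\le y(u+y)/K$. By the Mecke formula, for any $t,t'$,
\[
0\le\Cov\big(x_j(t)-z_j(t),x_k(t')\big)\le\frac1K\int x_j^\omega(t)\{\E x_j(t)+x_j^\omega(t)\}x_k^\omega(t')\,d\nu\le\frac CK\mathcal T_{jk},
\]
where $\mathcal T_{jk}=\sum_l\E_l[Z_j^2Z_k]$. This is an integrated third cumulant of the process with unit background rates. With $\Lambda=R\mathbf 1$ and $\Sigma=R\diag(\Lambda)R^\top$, the cumulant formula of \citet{Jov15}, in the form given by \citet{Achab18}, reads
\[
\mathcal T_{jk}=\sum_q\big(R_{jq}^2\Sigma_{kq}+2R_{jq}\Sigma_{jq}R_{kq}-2\Lambda_qR_{jq}^2R_{kq}\big).
\]
Thus $0\le\mathcal T\le(R\circ R)\Sigma+2(R\circ\Sigma)R^\top$ entrywise, where $\circ$ is the entrywise product. The spectral norm is submultiplicative for $\circ$ and monotone on nonnegative matrices, so $\|\mathcal T\|_\op\le C$. It follows that
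\[
\Big\|Q-\frac3\tau\int_J\Var x(t)\,dt\Big\|_\op\le\frac CK+C\int_h^\infty\bar G .
\]
Large constants $K$ and $h$ give the first two claims.

Finally, $\E\hat Q-Q=\frac3\tau\int_J\E z(t)\{\E x(t)-\E x(t+h)\}^\top dt$. This vanishes in the stationary case. For an empty start, \eqref{eq:rep} gives $0\le\E x_k(t+h)-\E x_k(t)\le\mu_+\int_t^{t+h}\bar G$. The entries are then bounded by $C\varepsilon_\tau/\tau$, which is at most $C\sqrt{(\log p)/T}$ by Assumption~\ref{as:lin}(b).
\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lin}}:
Take $K,h$ from Lemma~\ref{lem:curv} and $\tau_0=3\max(h,h_0,1)$. The loss is at most $4$, so we may assume $\log p\le T$.

We first choose a deterministic $b^*\in\mathcal K$. If $L\le\tau$, take $b^*=\beta$ and $r'=r$. If $L>\tau$, take every block of $b^*$ equal to a most frequent vector among $\beta_1,\dots,\beta_M$, and $r'=0$. At most $r$ experiments differ from that vector, so $\|\beta-b^*\|^2\le4\min(r/M,1)$.

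Set $E_m=\hat Q_m-Q_m$ and $\xi_m=\hat y_m-\hat Q_m\beta_m+E_m(\beta_m-b_m^*)$. By Lemmas~\ref{lem:linconc} and \ref{lem:curv}, each entry $F$ of $(\xi_m,E_m)$ has $\tau F\in\cB(\tau)$ and $|\E F|\le C\sqrt{(\log p)/T}$. Define $W$ by \eqref{eq:W}, omitting the sum if $L>\tau$. Apply \eqref{eq:tail} with $(T,\log p)$ to the pooled entries and, when $L\le\tau$, with $(\tau,L)$ to the individual entries. For large $A$, summing over the $p^2+p$ entries gives
\begin{equation}\label{eq:EW}
\E W^2\le Cp^3\Big(\frac{p^{-4}}T+\frac{e^{-4L}}\tau\Big)\le C\,\frac{1+\min(r,M)}T\le C\psi(L).
\end{equation}
Here we used $e^{-L}\le p^{-1}\min\{1,(r+1)/M\}$.

We may assume $C_0>c_0$. Take $\alpha=c_0/C_0^2$, so that
$\|\Id-\alpha Q_m\|_\op\le\varrho:=(1-c_0^2/C_0^2)^{1/2}<1$. Let $u=b^{n+1}-b^*$ and $v=b^n-b^*$. We have
$\hat y-\hat Qb^n=\xi-Ev-Qv+Q(\beta-b^*)$. The optimality condition for \eqref{eq:iter}, tested at $b^*$, therefore gives
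\[
\|u\|^2\le\varrho\|u\|\|v\|+\alpha\big\{\langle\xi-Ev,u\rangle+C_0\|\beta-b^*\|\|u\|+\pen(b^*)-\pen(b^*+u)\big\}.
\]
Lemma~\ref{lem:det} and Young's inequality imply
\[
\|u\|^2+\frac{3\alpha}4\pen(u)\le\Big(\frac\varrho2+\frac{1-\varrho}4\Big)(\|u\|^2+\|v\|^2)+\frac\alpha4\pen(v)+C\mathcal R,
\]
where
\[
\mathcal R=W^2+\|\beta-b^*\|^2+\min(d\rho_1^2,\rho_1)+\min(r'\rho_2^2/M,\rho_2).
\]
Put $V(u)=(3-\varrho)\|u\|^2+3\alpha\pen(u)$ and $\vartheta=(1+\varrho)/(3-\varrho)\in[1/3,1)$. We have shown that $V(u)\le\vartheta V(v)+C\mathcal R$.

Moreover $V(-b^*)\le C$. Indeed $\rho_1\le A$, and either $\rho_2\le A$ or $b^*$ is constant in $m$. Iterating,
\[
\|b^n-\beta\|^2\le C(\vartheta^n+\mathcal R).
\]
For $n\ge C\log T$ we have $\vartheta^n\le1/T\le\psi(L)$. The second minimum in \eqref{eq:psi} equals $\min(rL/T,\sqrt{L/\tau})$ when $L\le\tau$, and $\min(r/M,1)$ otherwise. Together with \eqref{eq:EW}, this gives $\E\mathcal R\le C\psi(L)$ in both cases. \hfill$\square$

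\medskip\noindent\textbf{Proof of Theorem~\ref{thm:nonlin}}:
Unspecified time integrals are over $[0,\tau]$. Let $U(t)=\mu_i+\sum_l\beta_{il}x_l(t)$ be the true linear predictor in a given experiment. The condition $ML^3\le\tau$ gives
\begin{equation}\label{eq:slack}
L^2\le\sqrt{\tau L},\qquad L^2/\tau\le\sqrt{L/T},\qquad L/\tau\le\tau_0^{-2/3}.
\end{equation}
Over all targets we use $O(Mp^3)$ deviation bounds. Each fails with probability at most $Ce^{-C'L}$, where $C'$ can be made as large as needed by enlarging the constants in the bounds. Since $Mp^3\le e^{3L}$, they hold together with probability at least $1-e^{-L}$. The pathwise estimates below are made on this event.

\smallskip\emph{Step 1: perturbing the driving noise.}
Let $\Pi$ now be a unit-rate Poisson process of points $\omega=(s,l,o)$ in $[0,\tau]\times\{1,\dots,p\}\times[0,\lambda_+]$, with filtration $\cF_s$. The process $N_l$ keeps the points of type $l$ with $o\le\lambda_l(s)$. Let $X_l(t)$ be defined as $x_l(t)$, but using all points of type $l$. Then $x_l\le X_l$, $\E X_l\le\lambda_+$ and $\E e^{X_l(t)}\le C$.

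Let $x^\varphi$ be obtained by running the same construction on $\Pi^\varphi$. Put $f_k(t)=\E|x_k^\varphi(t)-x_k(t)|$ and $\iota_l(s)=\E\int_0^{\lambda_+}|\varphi(s,l,o)-1|\,do$. Events of type $l$ that occur in only one construction have mean rate at most $\E|\lambda_l^\varphi-\lambda_l|+\iota_l$. As $g$ is $1$-Lipschitz, $f\le\kappa*(|B|f+\iota)$. Since $f$ is bounded, iteration gives
\begin{equation}\label{eq:control}
f\le G*\iota .
\end{equation}
Let $D_\omega$ denote the change caused by inserting $\omega=(s,l,o)$. If $o>\lambda_l(s)$, then $D_\omega x=0$. Otherwise the same iteration bounds the effect of subsequent disagreements. Hence
\begin{equation}\label{eq:insert}
\big|\E[D_\omega x_k(t)\mid\cF_{s-}]-\mathbf 1\{o\le\lambda_l(s)\}\delta_{kl}\kappa(t-s)\big|\le(G-\kappa\,\Id)_{kl}(t-s).
\end{equation}
For square-integrable functionals, the covariance identity of \citet{LP11} states that
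\begin{equation}\label{eq:covid}
\Cov(F,F')=\E\int\E[D_\omega F\mid\cF_{s-}]\,\E[D_\omega F'\mid\cF_{s-}]\,\nu(d\omega).
\end{equation}
In particular $\Var(v^\top x(t))\le\lambda_+\|v\|_2^2\int_0^\infty\bar G^2\le C\|v\|_2^2$.

\smallskip\emph{Step 2: a bounded process correlated with $x$.}
The linear predictors are bounded in $L^1$, and $g$ is positive and increasing. We can therefore choose a constant $\epsilon_0\in(0,\lambda_+]$ such that
\[
e^{-\epsilon_0h_0}-\Prob(\lambda_j(s)<\epsilon_0)\ge2/3\qquad\text{for all }j,s.
\]
For $t\ge h_0$, let $\zeta_j(t)$ be the indicator that $\Pi$ has a point in $[t-h_0,t)\times\{j\}\times[0,\epsilon_0]$. These indicators are independent across $j$. For $\omega$ in this box, $\E[D_\omega\zeta_j(t)\mid\cF_{s-}]$ lies in $[0,1]$ and has mean $e^{-\epsilon_0h_0}$. Outside the box it is zero.

By \eqref{eq:insert} and \eqref{eq:covid}, $\Cov(\zeta(t),x(t))$ is the sum of a diagonal matrix with diagonal entries at least $\epsilon_0/6$ and a matrix bounded entrywise in absolute value by $\epsilon_0\int_0^{h_0}(G-\kappa\,\Id)^\top$. Thus \eqref{eq:short} gives
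\[
\Cov\big(v^\top\zeta(t),v^\top x(t)\big)\ge\epsilon_0\|v\|_2^2/12 .
\]
For a large constant $K_0$ and $t\ge h_0$, define
\[
\chi(t)=1\wedge\Big(K_0-\sum_l|\beta_{il}|X_l(t)\Big)_+,\qquad
w(t)=\chi(t)\Big\{\zeta(t)-\frac{\E[\chi(t)\zeta(t)]}{\E\chi(t)}\Big\}.
\]
Set both to zero for $t<h_0$. Then $\E w(t)=0$ and $|w_j|\le1$. Also $|U|\le K_0+\mu_+$ wherever $\chi>0$.

For $t\ge h_0$, Markov's inequality gives $\Prob(\chi(t)<1)\le\lambda_+/(K_0-1)$. The variable $S=v^\top(\zeta-\E\zeta)$ satisfies $\E S^4\le C\|v\|_2^4$ by independence, and
\[
v^\top w-S=-(1-\chi)S+\chi\,\E[(1-\chi)S]/\E\chi .
\]
By H\"older's inequality, this difference has $L^2$ norm at most $CK_0^{-1/4}\|v\|_2$. For large $K_0$ and $\tau_0$ we conclude that $\E\int\chi\ge\tau/2$ and
\begin{equation}\label{eq:witness}
v^\top\E[w(t)x(t)^\top]v\ge\frac{\epsilon_0}{24}\|v\|_2^2,\qquad\E(v^\top w(t))^2\le C\|v\|_2^2\qquad(t\ge h_0).
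\end{equation}
Let $c_1>0$ be the minimum of $g'(u)$ over $|u|\le K_0+\mu_++2$.

\smallskip\emph{Step 3: concentration.}
We claim that $\int Y$ and $\int Yx_k$ belong to $\cB(\tau)$ for $Y\in\{\chi,w_j,w_jw_k\}$. Each such process satisfies $|Y|\le1$ and
\[
|Y^\varphi(t)-Y(t)|\le\int q_l(t-s)\,\cD(d\omega),\qquad q_l=2(\delta_{lj}+\delta_{lk})\mathbf 1_{[0,h_0]}+2|\beta_{il}|\kappa .
\]
Also $|Y^\varphi x_k^\varphi-Yx_k|\le|x_k^\varphi-x_k|+|Y^\varphi-Y|X_k$, and removing one point lowers $X_k$ by at most $\|\kappa\|_\infty$. By \eqref{eq:control} and \eqref{eq:mecke}, Lemma~\ref{lem:conc} applies to both integrals with
\[
\Gamma(\Pi,\omega)=R_{kl}+\int q_l(t-s)\{1+\|\kappa\|_\infty+X_k(t)\}\,dt .
\]
Put $\pi_l=R_{kl}+\|q_l\|_1$, so that $\sum_l\pi_l\le C$. If $\pi_l=0$, then $\Gamma=0$. Otherwise Jensen's inequality gives $\E e^{\Gamma/\pi_l}\le C$. For small $|\theta|$, the bound in Lemma~\ref{lem:conc} is then at most $C\theta^2\tau\sum_l\pi_l^2\le C\theta^2\tau$. This proves the claim. By \eqref{eq:tail} and \eqref{eq:slack}, we have $\int\chi\ge\tau/4$ for large $\tau_0$.

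Similarly, if $\Psi$ has Lipschitz constant $O(L)$, then
\begin{equation}\label{eq:lip}
L^{-1}\int\Psi\big(U(t),x_j(t)\big)\,dt\in\cB(\tau).
\end{equation}
Indeed, \eqref{eq:control} and $|B|R\le R$ allow the deterministic choice $\Gamma=C(R_{il}+R_{jl})$.

\smallskip\emph{Step 4: the gradient after fitting the intercept.}
We use Bernstein's inequality for martingales \citep{vdG95}: if $S$ starts at zero and has jumps bounded by $b$, then
\[
\Prob(|S_t|\ge s,\ \langle S\rangle_t\le V)\le2\exp\{-s^2/(2V+2bs)\}.
\]
It gives $|\int d\tN_i|\le C\sqrt{\tau L}$. The function $\sigma\mapsto\int g(U+\sigma)\,dt$ has derivative at least $c_1\int\chi\ge c_1\tau/4$ on $[-1,1]$. For large $\tau_0$, each experiment therefore has a $\sigma$ with
\[
\int\{dN_i-g(U+\sigma)\,dt\}=0,\qquad|\sigma|\le C\sqrt{L/\tau}\le1 .
\]
Define $\xi=\tau^{-1}\int x\{dN_i-g(U+\sigma)\,dt\}$.

Let $x_j^\circ=x_j\wedge C_1L$ for a large constant $C_1$. The integral $\int(x_j-x_j^\circ)(dt+dN_i)$ has mean at most $C\tau e^{-C_1L}$, so by Markov's inequality we may assume it is at most one. Put
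$k_j=\E\int g'(U)x_j^\circ\,dt\big/\E\int g'(U)\,dt$. The denominator is at least $c_1\tau/2$, so $0\le k_j\le C$. The equation for $\sigma$ allows us to subtract $k_j$ from $x_j$ in $\xi_j$. Taylor's formula then gives
\[
\tau\xi_j=\int(x_j^\circ-k_j)\,d\tN_i-\sigma\int g'(U)(x_j^\circ-k_j)\,dt+O(1+\sigma^2\tau L).
\]
The second integral has mean zero and is $O(L\sqrt{\tau L})$ by \eqref{eq:lip}. Hence
\[
\tau\xi_j=\int(x_j^\circ-k_j)\,d\tN_i+O(L^2).
\]
This martingale has jumps $O(L)$. Its predictable variation is at most $\lambda_+\int(x_j^\circ-k_j)^2dt$, which is at most $C\tau+CL\sqrt{\tau L}\le C\tau$ by \eqref{eq:lip} and \eqref{eq:slack}. Apply Bernstein's inequality to each experiment, and to the martingale obtained by concatenating the experiments. With \eqref{eq:slack} we obtain
\begin{equation}\label{eq:score}
\max_m\|\xi_m\|_\infty\le C\sqrt{L/\tau},\qquad\Big\|\frac1M\sum_m\xi_m\Big\|_\infty\le C\sqrt{L/T}.
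\end{equation}

\smallskip\emph{Step 5: curvature.}
Let $D(u,\delta)=\Phi(u+\delta)-\Phi(u)-g(u)\delta\ge0$. For $|u|\le K_0+\mu_++1$, convexity gives $D(u,\delta)\ge\frac{c_1}2\min(\delta^2,|\delta|)$. Treating $|\delta|\le1$ and $|\delta|>1$ separately,
\begin{equation}\label{eq:fenchel}
D(u,\delta)\ge y\delta-y^2/(2c_1)\qquad(\delta\in\R,\ |y|\le c_1/2).
\end{equation}
Let $w^\circ=w-\chi\int w/\int\chi$. This process integrates to zero and vanishes where $\chi=0$. Since $\int\chi\ge\tau/4$, it satisfies $|w_j^\circ|\le5$ and $\int(v^\top w^\circ)^2\le10\int(v^\top w)^2$.

Write $\Delta=\hat\beta-\beta$. In experiment $m$, let $\delta_m(t)=\hat a_m-\mu_i^{(m)}-\sigma_m+x(t)^\top\Delta_m$. Use \eqref{eq:fenchel} with $y=\epsilon\Delta_m^\top w^\circ(t)$ and $\epsilon\le c_1/20$ where $\chi>0$, and use $D\ge0$ elsewhere. The intercept drops out on integration, leaving
\[
\frac1\tau\int D(U+\sigma_m,\delta_m)\,dt\ge\Delta_m^\top\hat P_m\Delta_m,\qquad
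\hat P_m=\frac1\tau\int\Big(\epsilon w^\circ x^\top-\frac{5\epsilon^2}{c_1}ww^\top\Big)dt .
\]
Let $P_m$ be the expectation of the same matrix with $w$ in place of $w^\circ$. By \eqref{eq:witness}, a small constant $\epsilon$ gives $v^\top P_mv\ge c\|v\|_2^2$ for all $v$.

The vector $\bar x=\E\int\chi x/\E\int\chi$ has bounded entries, and
\[
\int w^\circ x^\top=\int w(x-\bar x)^\top-\frac{\big(\int w\big)\big(\int\chi(x-\bar x)\big)^\top}{\int\chi}.
\]
The first term has mean $\E\int wx^\top$ and entries in $\cB(\tau)$. Both factors in the numerator are centered, with entries in $\cB(\tau)$, so the second term has entries $O(L)$. Put $E_m=\hat P_m-P_m$. By independence, \eqref{eq:tail} and \eqref{eq:slack}, the entries of $E_m$ are $O(\sqrt{L/\tau})$ and those of $M^{-1}\sum_mE_m$ are $O(\sqrt{L/T})$. Together with \eqref{eq:score}, this gives $W=0$ in \eqref{eq:W} when $A$ is large.

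The point with intercepts $\mu_i^{(m)}+\sigma_m$ and coefficients $\beta$ is feasible in \eqref{eq:convex}. Comparing objective values,
\[
c\|\Delta\|^2\le\langle\xi-E\Delta,\Delta\rangle+\pen(\beta)-\pen(\beta+\Delta).
\]
Lemma~\ref{lem:det} with $u=v=\Delta$ and $b^*=\beta$ completes the proof. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}}:
Set all background parameters equal to $\mu_+$. The only nonzero coefficients will be among the $\beta_{1j}^{(m)}$ with $j\ge2$, and they will be positive. Units $2,\dots,p$ are then independent Poisson processes. Given their entire paths, unit $1$ is Poisson with intensity at least $g(\mu_+)$.

Consider $n$ disjoint blocks of coefficients. In each block, choose one of $q\ge2$ disjoint alternatives uniformly and independently. An alternative sets one coordinate equal to $a$ in experiments of total duration $t_*$. Suppose each experiment receives at most $k\le d$ nonzero coefficients, and take
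\[
a^2=c_2\min\{(\log q)/t_*,\ k^{-2}\},\qquad c_2\le\gamma^2 .
\]
Then Assumption~\ref{as:stable} holds.

Fix the choices in all blocks but one. The Kullback--Leibler divergence between Poisson laws is at most $\int(\lambda-\lambda')^2/\lambda'$. Since $g$ is $1$-Lipschitz and $\E x_j^2\le C$, any two of the $q$ remaining laws have divergence at most $Ca^2t_*\le Cc_2\log q$. For small $c_2$, every test errs with average probability at least $c$, by Fano's inequality for $q\ge3$ and Pinsker's inequality for $q=2$. An error of the nearest-alternative test costs at least $a^2t_*/(2T)$ in that block. The Bayes risk is therefore at least $cna^2t_*/T$. We use this in three ways.

\emph{Shared edges.} Take $n=k$ blocks of $q=\lfloor(p-1)/k\rfloor$ coordinates, with the same choice in all experiments, so that $t_*=T$. As $k\le\sqrt p$ and $p\ge9$, we have $q\ge2$ and $\log q\ge c\log p$. The risk is at least $c\min\{k(\log p)/T,1/k\}$. For integers $k_0\ge1$ and $\epsilon>0$,
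\begin{equation}\label{eq:maxk}
\max_{1\le k\le k_0}\min(k\epsilon,1/k)\ge\tfrac12\min(k_0\epsilon,\sqrt\epsilon,1).
\end{equation}
With $k_0=d$ this gives the first term of $\psi(L_r)$.

\emph{Specific edges, $r\ge M$.} For $k\le\lfloor r/M\rfloor$, use the same $k$ blocks independently in each experiment. Then $n=kM\le r$ and $t_*=\tau$, and Assumption~\ref{as:sparse} holds with $v=0$. By \eqref{eq:maxk}, a suitable $k$ gives risk at least $c\min\{r(\log p)/T,\sqrt{(\log p)/\tau},1\}$. Since $L_r\le\log(2p)$, this gives the second term.

\emph{Specific edges, $1\le r<M$.} Form $n=r$ disjoint groups of $\lfloor M/r\rfloor$ experiments. In each group choose one experiment and one coordinate. Then $k=1$, $t_*=\tau$ and $q=(p-1)\lfloor M/r\rfloor$, so $\log q\ge cL_r$. The risk is at least $c(r/M)\min(L_r/\tau,1)$, which again gives the second term.

For $r=0$ the second term is zero. The larger of the two lower bounds is at least half their sum. \hfill$\square$

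\medskip\noindent\textbf{Proof of Corollary~\ref{cor:mu}}:
Since $\check\beta_m$ is a best $d$-sparse approximation of $\hat\beta_m$, we have $\|\check\beta_m-\beta_m\|_1^2\le8d\|\hat\beta_m-\beta_m\|_2^2$. For large $C_2$, the event $\max_j\frac3\tau\int_Jx_j\,dt\le C_2$ fails with probability at most $pe^{-2\tau}\le1/\tau$. This follows from \eqref{eq:linear} in the linear model. In the nonlinear model, $\int_Jx_j\,dt$ is dominated by a Poisson variable of mean $\lambda_+\tau$.

On this event $|x^\top\beta_m|\le2C_2$ on at least half of $J$. Hence $f(a)=\frac3\tau\int_Jg(a+x^\top\beta_m)\,dt$ has derivative at least $c$ on $[-\mu_+,\mu_+]$. Replacing $\beta_m$ by $\check\beta_m$ changes $f$ by at most $C_2\|\check\beta_m-\beta_m\|_1$. The definition of $\hat\mu_i^{(m)}$ gives
\[
c\,|\hat\mu_i^{(m)}-\mu_i^{(m)}|\le6|\tN_i(J)|/\tau+2C_2\|\check\beta_m-\beta_m\|_1 .
\]
Off the event the error is at most $2\mu_+$. Square, use $\E\tN_i(J)^2\le C\tau$, and average over $m$. \hfill$\square$

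\medskip\noindent\textbf{Proof of Proposition~\ref{prop:ls}}:
In experiment $m$, with integrals over $[0,\tau]$, put
\[
\hat x_m=\frac1\tau\int x_1\,dt,\qquad\xi_m=\frac1\tau\int(x_1-\hat x_m)\,d\tN_1,\qquad S_m=\frac1\tau\int(x_1-\hat x_m)\,x\,dt .
\]
By \eqref{eq:rep}, for $\tau\ge2h_0$,
\[
\E\xi_m=-\frac1{\tau^2}\int_0^\tau\!\!\int_0^tG_{11}(t-s)\,\E\lambda_1(s)\,ds\,dt\le-\frac{\mu_-}{8\tau}.
\]
The proof of Lemma~\ref{lem:linconc} shows that the $x_j(t)$ have bounded moments of every fixed order and that $\int d\tN_1\in\cB(\tau)$. Thus $\E(\int d\tN_1)^4\le C\tau^2$. The martingale isometry and Cauchy--Schwarz give $\E\xi_m^2\le C/\tau$ and $\E\|S_m\|_2^2\le Cp$. If $M\ge C\tau$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
\[
\frac1M\sum_m\xi_m\le-\frac{\mu_-}{16\tau}\qquad\text{and}\qquad\|S\|^2\le Cp .
\]
This event does not involve the weights or the tuning parameters.

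Take any minimizer, and let $\Delta$ be its coefficient error. If fewer than half of the fitted coefficients $b_{m1}$ are positive, then $\|\Delta\|^2\ge\gamma^2/2$ and we are done. Otherwise lower every $b_{m1}$ by a small $\epsilon>0$ and raise $a_m$ by $\epsilon\hat x_m$. The fusion penalty is unchanged and the sparsity penalty does not increase. The loss changes by
\[
\frac\epsilon M\sum_m(\xi_m-S_m^\top\Delta_m)+O(\epsilon^2).
\]
Optimality forces $\langle S,\Delta\rangle\le-\mu_-/(16\tau)$. By Cauchy--Schwarz, $\|\Delta\|^2\ge c/(p\tau^2)$. \hfill$\square$

\end{document}
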